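\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}

\title{Relaxed Centralized Circumcentered-Reflection Methods
via Three Projections:
Short Proofs of Convergence and Finite Termination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The centralized circumcentered-reflection method (cCRM) accelerates
projection algorithms for convex feasibility. Guigues, Behling, and
Henarejos recently showed that its relaxed successive version converges,
and that a perturbed version terminates finitely under Slater's condition
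and an error-bound hypothesis. We give short, self-contained proofs of both
theorems. We observe that a cCRM step consists of three consecutive
orthogonal projections. This yields one descent inequality, and each theorem
follows by summing one of its terms. The proof of finite termination needs no
error bound and no convergence rate, and it bounds the number of iterations
explicitly. In both theorems the upper limit on the relaxation parameter
rises from $9/8$ to $4/3$.
\end{abstract}

\section{Introduction}

The convex feasibility problem asks for a point of $C:=\bigcap_{i=1}^m C_i$,
where $C_1,\dots,C_m\subseteq\mathbb R^n$ are closed and convex. Projection
methods solve it by working with the individual sets. As a rule they reach
$C$ only in the limit, and some modification is needed to obtain a feasible
iterate.

The centralized circumcentered-reflection method (cCRM) of \cite{cCRM}
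treats two sets. It makes an alternating projection step, passes to a
so-called centralized point, and takes the circumcenter of that point and its
two reflections. The successive method of \cite{ScCRM} handles $m$ sets by
applying this operator to a different pair at each iteration.

Guigues, Behling, and Henarejos \cite{GBH} studied the relaxed iteration
$z^{k+1}=z^k+\lambda_k(T_k(z^k)-z^k)$, where $T_k$ is a cCRM operator and
$\lambda_k$ stays in a compact subset of $(0,9/8)$. They proved convergence
to a point of $C$ under three control rules \cite[Theorem~2]{GBH}. With
perturbed halfspaces in place of the sets, they obtained finite termination
\cite[Theorem~8]{GBH}. Both proofs import a descent estimate that is the last
of a chain of five lemmas \cite[Lemmas~2.2--2.6]{cCRM}. The termination proof
also needs the distance to the perturbed feasible sets to decay
geometrically, which is secured by an error-bound hypothesis.

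We prove both theorems from the definitions. The chain of lemmas is replaced
by the observation that the circumcenter is a projection of the alternating
projection point itself, so that centralization needs no separate analysis.
The geometric decay is replaced by a direct estimate: the first projection of
each step already reduces the squared distance to a Slater point by a fixed
multiple of the perturbation. The error-bound hypothesis therefore
disappears, any violated constraint may be selected, and $9/8$ becomes $4/3$.
We do not revisit the convergence rates in \cite{GBH}.

Section~\ref{sec:prelim} fixes notation, reviews the related work, and proves
the two lemmas that we use. Section~\ref{sec:conv} proves convergence of the
relaxed methods. Section~\ref{sec:pert}, which is independent of
Section~\ref{sec:conv}, proves finite termination.
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

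We work in Euclidean $\mathbb R^n$. For a nonempty closed convex set $X$, we
write $P_X$ for the projection onto $X$ and $R_X:=2P_X-I$ for the reflection.
Recall that a point $p\in X$ equals $P_X(x)$ if and only if
\begin{equation}\label{eq:proj}
  \langle x-p,\,p-s\rangle\ge0\qquad\text{for all }s\in X.
\end{equation}
Hence, for $p=P_X(x)$ and $s\in X$,
\begin{equation}\label{eq:pyth}
\begin{aligned}
  \|p-s\|^2&=\|x-s\|^2-\|x-p\|^2-2\langle x-p,\,p-s\rangle\\
           &\le\|x-s\|^2-\|x-p\|^2 .
\end{aligned}
\end{equation}
A convex function $f:\mathbb R^n\to\mathbb R$ is continuous. Its subgradients
are therefore bounded on bounded sets, since
$\|g\|\le f(x+g/\|g\|)-f(x)$ whenever $0\ne g\in\partial f(x)$.

At iteration $k$ the methods select two indices
$\ell(k),r(k)\in\{1,\dots,m\}$.

\begin{definition}[Control sequences]\label{def:control}
We consider the following rules.
\begin{itemize}
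\item[A)] \textbf{Almost cyclic:} there is an integer $Q$ such that, for
every $k$, each index equals $\ell(h)$ or $r(h)$ for some $h$ with
$k<h\le k+Q$.
\item[B)] \textbf{Most violated, distance form:} $\ell(k)$ maximizes
$\dist(z^k,C_i)$ over $i$.
\item[C)] \textbf{Most violated, function-value form:} $\ell(k)$ maximizes
$f_i(z^k)$ over $i$, where $C_i=\{x:f_i(x)\le0\}$ and each
$f_i:\mathbb R^n\to\mathbb R$ is convex.
\end{itemize}
\end{definition}

These rules include those of \cite{ScCRM,GBH}, which count only $\ell(h)$ in
A) and also prescribe $r(k)$ in B) and C).

\subsection{Circumcentered-Reflection Methods}

Circumcenters were first used to accelerate the Douglas--Rachford method for
affine subspaces \cite{CRM}. The extension to general convex sets in
\cite{cCRM} shows that a certain midpoint $u$ satisfies an obtuse-angle
condition, deduces that the circumcenter is the projection of $u$ onto the
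intersection of two supporting halfspaces, and then combines separate descent
estimates for the two stages. Barros \cite{Barros} shortened the analysis of
the two-set method without step relaxation, still quoting that projection
formula. The geometry of a single step is also described in
\cite[Lemma~2.8]{BelloCruz}.

Finite termination by tightening the constraints goes back at least to
\cite{Fukushima,DePierroIusem}. It was brought to circumcenter methods by the
algorithm PACA \cite{PACA}, whose analysis passes through a linear rate, as
does that of \cite{GBH}. We use instead the classical perceptron argument,
which sums the decrease of the squared distance to one strictly feasible
point. Bauschke and Tung \cite{BauschkeTung} give this argument for
subgradient steps and attribute its linear case to Ridgway. Related arguments
for over-relaxed projection methods appear in \cite{BWWX,KRZ}.

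Let $A,B\subseteq\mathbb R^n$ be closed convex sets with
$A\cap B\ne\varnothing$. Given $z\in\mathbb R^n$, put
\begin{equation}\label{eq:points}
  a:=P_A(z),\qquad b:=P_B(a),\qquad p:=P_A(b),\qquad u:=\tfrac12(b+p).
\end{equation}
The cCRM point $T_{B,A}(z)$ is the circumcenter of $u$, $R_A(u)$, and
$R_B(u)$, that is, the point of their affine hull equidistant from all three.
There is at most one such point, since the difference of two would be both
parallel and orthogonal to the hull. For $X\in\{A,B\}$ define
\[
  S_X:=\{x:\langle u-P_X(u),\,x-P_X(u)\rangle\le0\},
  \qquad\text{and let}\quad S:=S_A\cap S_B .
\]
By \eqref{eq:proj}, $X\subseteq S_X$, and so $A\cap B\subseteq S$.

The set $S$ and the idea of checking that both of its constraints are active
come from \cite[Lemma~2.3]{cCRM}, where the projected point is $u$. Our
change is to project $b$. This makes both the angle condition and the descent
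estimate for $u$ unnecessary.

\begin{lemma}[Three projections]\label{lem:three}
The circumcenter $T_{B,A}(z)$ exists and equals $P_S(b)=P_SP_BP_A(z)$.
\end{lemma}

\begin{proof}
If $b\in A$, then $u=b\in A\cap B$ is fixed by $R_A$, $R_B$, and $P_S$, and
the claim is clear. Suppose that $b\notin A$. As $u-p=\frac12(b-p)\ne0$,
\eqref{eq:proj} gives $P_A(u)=p$ and then $P_{S_A}(b)=p$. In particular,
$u\notin A$ and $b\notin S_A$. As $a\in A$, \eqref{eq:pyth} gives
$\|p-a\|<\|b-a\|$. Hence $\|u-a\|<\|b-a\|=\dist(a,B)$, and $u\notin B$. Thus
each $S_X$ is a halfspace that excludes $u$, and its boundary is the
perpendicular bisector of $u$ and $R_X(u)$.

Let $c:=P_S(b)$, and note that $b\in B\subseteq S_B$. An inactive constraint
can be deleted from a convex minimization problem. So if $c$ were interior to
$S_A$, we would have $c=P_{S_B}(b)=b\notin S_A$. If $c$ were interior to
$S_B$, we would have $c=P_{S_A}(b)=p$, and $S_B$ would contain $b$, $p$, and
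their midpoint $u$. Both are impossible. Therefore $c$ lies on both bisectors
and is equidistant from $u$, $R_A(u)$, and $R_B(u)$.

The affine hull of these points is $u+V$, where $V$ is spanned by $u-P_A(u)$
and $u-P_B(u)$. Since $c+V^\perp\subseteq S$, \eqref{eq:proj} gives
$c-b\in V$. Also $b-u=u-p\in V$, so $c\in u+V$.
\end{proof}

We now make the standard estimate for a relaxed product of projections
(compare \cite[Chapter~2]{Cegielski}), keeping the inner product that arises
from the first one. With $c:=T_{B,A}(z)$, let
\[
  L:=\|z-a\|+\|a-b\|+\|b-c\|
\]
be the length of the path from $z$ to $c$ through $a\in A$ and $b\in B$. By
the triangle inequality,
\begin{equation}\label{eq:length}
  \max\{\dist(z,A),\ \dist(z,B),\ \|c-z\|\}\le L .
\end{equation}

\begin{lemma}[Relaxed descent]\label{lem:descent}
Let $0\le\lambda\le\frac43$ and $z^+:=z+\lambda(c-z)$. For every
$s\in A\cap B$,
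\begin{equation}\label{eq:descent}
  \|z^+-s\|^2\le\|z-s\|^2-2\lambda\langle z-a,\,a-s\rangle
  -\lambda\min\{\tfrac13,\tfrac43-\lambda\}\,L^2,
\end{equation}
and both subtracted terms are nonnegative.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:three}, each leg of the path is a projection onto a set
containing $s$. Use the equality in \eqref{eq:pyth} for the first leg and the
inequality for the other two. The squared lengths of the three legs add up to
at least $L^2/3$, so
\[
  \|c-s\|^2\le\|z-s\|^2-2\langle z-a,\,a-s\rangle-\tfrac13L^2 .
\]
Insert this into the identity
\[
  \|z^+-s\|^2=(1-\lambda)\|z-s\|^2+\lambda\|c-s\|^2
  +\lambda(\lambda-1)\|c-z\|^2,
\]
whose last term is at most $\lambda\max\{0,\lambda-1\}L^2$ by
\eqref{eq:length}. This gives \eqref{eq:descent}. The inner product is
nonnegative by \eqref{eq:proj}.
\end{proof}

\section{Convergence Analysis of Relaxed Successive cCRM}\label{sec:conv}

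The relaxed successive method (RScCRM) of \cite{GBH} starts from any
$z^0\in\mathbb R^n$ and iterates
\begin{equation}\label{eq:rsccrm}
  z^{k+1}=z^k+\lambda_k\bigl(T_{C_{r(k)},C_{\ell(k)}}(z^k)-z^k\bigr).
\end{equation}
Its convergence follows from the last term of \eqref{eq:descent} and the
usual Fej\'er argument \cite{BauschkeBorwein,ScCRM}.

\begin{theorem}[Convergence of RScCRM]\label{thm:conv}
Let $C_1,\dots,C_m$ be closed convex sets with $C\ne\varnothing$. Suppose
that $\theta_1\le\lambda_k\le\frac43-\theta_2$ for all $k\ge k_0$, where
$\theta_1,\theta_2>0$. Under each rule of Definition~\ref{def:control}, the
sequence \eqref{eq:rsccrm} converges to a point of $C$.
\end{theorem}

\begin{proof}
Let $L_k$ be the path length at iteration $k$. By Lemma~\ref{lem:descent},
\begin{equation}\label{eq:fejer}
  \|z^{k+1}-s\|^2\le\|z^k-s\|^2-\theta_1\min\{\tfrac13,\theta_2\}L_k^2
  \qquad(s\in C,\ k\ge k_0).
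\end{equation}
Hence $(z^k)$ is bounded and $L_k\to0$. By \eqref{eq:length},
\begin{equation}\label{eq:residuals}
  \dist(z^k,C_{\ell(k)})\to0,\qquad \dist(z^k,C_{r(k)})\to0,\qquad
  z^{k+1}-z^k\to0 .
\end{equation}
Take a convergent subsequence $z^{k_j}\to\bar z$. It suffices to show that
$\bar z\in C$, because \eqref{eq:fejer} with $s=\bar z$ then forces
$z^k\to\bar z$.

Under A), fix $i$ and choose $h_j$ with $k_j<h_j\le k_j+Q$ and
$i\in\{\ell(h_j),r(h_j)\}$. By \eqref{eq:residuals}, $z^{h_j}\to\bar z$ and
$\dist(z^{h_j},C_i)\to0$. Thus $\bar z\in C_i$.

Rule B) is rule C) with $f_i=\dist(\cdot,C_i)$. Under C), refine the
subsequence so that $\ell(k_j)$ is a constant $\ell$. Then
$\bar z\in C_\ell$ by \eqref{eq:residuals}, and continuity gives
$f_i(\bar z)\le f_\ell(\bar z)\le0$ for every $i$.
\end{proof}

Theorem~\ref{thm:conv} contains \cite[Theorem~2]{GBH}, where
$\lambda_k=1+\varepsilon_k$. It also contains the two-set result
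\cite[Theorem~1]{GBH}, which is rule A) with $m=2$, $\ell\equiv1$, and
$r\equiv2$. The backtracking result \cite[Theorem~3]{GBH} follows as well,
because there every $\lambda_k$ lies between $1$ and a fixed admissible trial
value.

\section{Perturbed Relaxed Successive cCRM}\label{sec:pert}

Now let $C_i=\{x:f_i(x)\le0\}$ with $f_i:\mathbb R^n\to\mathbb R$ convex, and
let $\eta_k>0$ be perturbation parameters. The perturbed method (PRScCRM) of
\cite{GBH} stops if $z^k\in C$. Otherwise it selects $\ell(k)$ and $r(k)$,
picks $g_i^k\in\partial f_i(z^k)$ for these two indices, and forms
\[
  H_i^k:=
  \begin{cases}
    \{x:f_i(z^k)+\langle g_i^k,x-z^k\rangle+\eta_k\le0\}
      &\text{if }f_i(z^k)+\eta_k>0,\\
    \mathbb R^n&\text{otherwise.}
  \end{cases}
\]
With $A_k:=H^k_{\ell(k)}$ and $B_k:=H^k_{r(k)}$, the next iterate is
\begin{equation}\label{eq:prsccrm}
  z^{k+1}=z^k+\lambda_k\bigl(T_{B_k,A_k}(z^k)-z^k\bigr).
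\end{equation}
While $\eta_k$ is large, $A_k$ and $B_k$ may be disjoint, and then the
circumcenter does not exist. Any convention may be adopted for such early
steps, since the proof below allows $z^{k_0}$ to be an arbitrary point.

\subsection{Finite convergence}

Termination follows from the inner product in \eqref{eq:descent}, evaluated
at a Slater point.

\begin{theorem}[Finite convergence]\label{thm:finite}
Assume that
\begin{enumerate}
\item there are $\widehat x\in\mathbb R^n$ and $\delta>0$ with
$f_i(\widehat x)\le-\delta$ for all $i$;
\item $0<\eta_k\le\delta/2$ and $0\le\lambda_k\le\frac43$ for all
$k\ge k_0$, and $\sum_{k\ge k_0}\lambda_k\eta_k=+\infty$;
\item $f_{\ell(k)}(z^k)>0$ whenever $z^k\notin C$.
\end{enumerate}
Then every step of PRScCRM with $k\ge k_0$ is well defined, and the method
stops at some $z^K\in C$. Moreover, if $K>k_0$, then
\begin{equation}\label{eq:bound}
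  \sum_{k=k_0}^{K-1}\lambda_k\eta_k\le\frac{\sigma^2D^2}{\delta},
\end{equation}
where $D:=\|z^{k_0}-\widehat x\|$ and $\sigma$ bounds the norms of the
subgradients of $f_1,\dots,f_m$ on the ball
$\{x:\|x-\widehat x\|\le D\}$.
\end{theorem}

\begin{proof}
Let $k\ge k_0$ and $z^k\notin C$. For both selected indices, the subgradient
inequality gives
\begin{equation}\label{eq:slater}
  f_i(z^k)+\langle g_i^k,\widehat x-z^k\rangle\le f_i(\widehat x)\le-\delta .
\end{equation}
Hence $\widehat x\in A_k\cap B_k$, and the step exists by
Lemma~\ref{lem:three}. Write $f:=f_{\ell(k)}$ and $g:=g^k_{\ell(k)}$. Since
$f(z^k)>0$, we have $g\ne0$ by \eqref{eq:slater}, and
\[
  a:=P_{A_k}(z^k)=z^k-tg,\qquad
  t:=\frac{f(z^k)+\eta_k}{\|g\|^2}\ge\frac{\eta_k}{\|g\|^2}.
\]
Using \eqref{eq:slater} again,
\[
  \langle z^k-a,\,a-\widehat x\rangle
  =t\bigl(\langle g,z^k-\widehat x\rangle-f(z^k)-\eta_k\bigr)
  \ge t(\delta-\eta_k)\ge\frac{\delta\eta_k}{2\|g\|^2}.
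\]
Lemma~\ref{lem:descent} therefore yields
\begin{equation}\label{eq:drop}
  \|z^{k+1}-\widehat x\|^2\le\|z^k-\widehat x\|^2
  -\frac{\delta\lambda_k\eta_k}{\|g\|^2}.
\end{equation}
In particular, from $k_0$ on the iterates stay within distance $D$ of
$\widehat x$, so $\|g\|\le\sigma$. Summing \eqref{eq:drop} gives
\eqref{eq:bound} for every $K>k_0$ such that the method produces $z^K$. Since
$\sum_{k\ge k_0}\lambda_k\eta_k=+\infty$, the method must stop.
\end{proof}

Theorem~\ref{thm:finite} contains \cite[Theorem~8]{GBH}. Indeed, the Slater
condition assumed there is our first hypothesis. The conditions
$\eta_k\downarrow0$, $\sum_k\eta_k=+\infty$, and
$0<\theta_1\le\lambda_k\le\frac98-\theta_2$ imply the second. The most
violated function-value rule implies the third. Of the two remaining
assumptions in \cite{GBH}, boundedness of the subgradients holds
automatically, and the error bound is not needed.

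\begin{remark}
Theorem~\ref{thm:finite} remains true with $\frac32$ in place of $\frac43$.
When each of $A$ and $B$ is a halfspace or $\mathbb R^n$, we have
$c=P_{A\cap B}(a)$. This is clear if $b\in A$. Otherwise $S_A=A$, $S_B=B$,
the point $c$ lies on the boundary of $B$, and $a-b$ is an outer normal of
$B$. Thus
$\langle a-c,c-s\rangle=\langle a-b,c-s\rangle+\langle b-c,c-s\rangle\ge0$
for all $s\in A\cap B$, as \eqref{eq:proj} requires. The proof of
Lemma~\ref{lem:descent} then applies to the two-leg path through $z$, $a$,
and $c$, with $\frac12$ and $\frac32$ replacing $\frac13$ and $\frac43$.
\end{remark}

\section{Conclusions}\label{sec:concl}

Writing the cCRM step as three projections reduces the convergence and finite
termination theorems of \cite{GBH} to inequality \eqref{eq:descent}. Its
path-length term gives convergence under all three control rules. Its
inner-product term gives termination under Slater's condition, together with
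the iteration bound \eqref{eq:bound}. In particular, the uniform error bounds
for the perturbed sets, which \cite{GBH} leaves for future work, are not
required for finite termination.

\end{document}
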